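# Dynamic Local Average Treatment Effects at Long Horizons: The Minimax Size of an Encouragement Trial

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many units a sequential trial with One Sided Noncompliance needs in order to estimate the Dynamic Local Average Treatment Effect (LATE) of any encouragement policy. With $T$ periods, inverse propensity weighting and debiased machine learning have worst case variance of order at least $2^T$ under every design. We determine the minimax sample size, up to constants in the exponent, when declined encouragements have no later effects. Confounding, states, and the dependence of outcomes and compliance on past treatments are unrestricted. If units accept at most $k$ encouragements and are willing to accept in at most $K$ periods, the answer at fixed accuracy is $(2T/K)^{\Theta(\sqrt{kK})}$. This is $\exp(\Theta(\sqrt{kT}))$ when willingness is unrestricted, and $\exp(\Theta(\sqrt T))$ under Staggered Adoption. One design, a Pólya urn, attains the rate for all $k$, $K$ and accuracy levels. The estimator uses explicit signed weights, and its confidence intervals remain valid when $k$ and $K$ are misspecified. The lower bound covers all designs, including those updated between units.

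## 1 Introduction

In a sequential encouragement trial, each individual is offered treatment at randomly chosen times and decides whether to accept. Such trials are used to evaluate Dynamic Treatment Regimes (Robins, 1986; Murphy, 2003) when treatment cannot be imposed. A single policy fixed in advance could simply be run as its own arm. The reason to randomize in every period is that one trial can then evaluate any policy, including policies proposed after the data arrive.

Sojitra and Syrgkanis (2024) extended the LATE framework of Imbens and Angrist (1994) to these trials. Under One Sided Noncompliance they identify the effect of every encouragement sequence on the individuals who respond to it. Their estimators weight a unit by the inverse probability of its entire encouragement sequence, and their simulations have at most three periods. The applications that motivate the theory, such as digital marketing and micro-randomized trials (Klasnja et al., 2015), can have hundreds. With $T$ periods, some sequence has probability at most $2^{-T}$ under any design. It is therefore unclear whether these effects can be learned at long horizons without a model for the outcomes.

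For example, a retailer may send a coupon on any day of the year, although few customers redeem more than a handful. A clinic may invite patients every week to a program that they can join only once. In both cases there are far fewer treatment paths than encouragement sequences, and outcomes depend only on treatments. One might hope to pool all units with the same treatment path. But units who declined many offers are selected differently from units who received few, so pooling is biased. The question is how much it costs to correct this selection.

We answer this question when a declined encouragement has no later effects. Suppose that a unit accepts at most $k$ encouragements and is *receptive*, meaning that it would accept if encouraged, in at most $K$ periods. At any fixed accuracy, the minimax sample size over all designs and estimators is as follows.

| Setting | Minimax sample size |
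|---|---|
| No limit on acceptances ($k=K=T$) | $\exp(\Theta(T))$ |
| At most $k$ acceptances ($K=T$) | $\exp(\Theta(\sqrt{kT}))$ |
| Staggered Adoption ($k=1$, $K=T$) | $\exp(\Theta(\sqrt T))$ |
| General $k\le K\le T$ | $(2T/K)^{\Theta(\sqrt{kK})}$ |

Thus the sample size is subexponential in $T$ exactly when $k=o(T)$, and polynomial exactly when $K$ is bounded. No Markov, mixing, smoothness or effect homogeneity condition is used. Theorem 1 also gives the dependence on the accuracy.

Attaining the rate requires two departures from standard practice. First, the encouragement probability is itself drawn at random for each unit. Second, the estimator accepts a small, explicitly bounded bias. Under Staggered Adoption, designs with strong overlap require $\exp(\Omega(T))$ units, and regular estimators have worst case asymptotic variance at least $2^{T-5}$ under every design. We also show that the improvement disappears if declined encouragements can affect later compliance.

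Our results concern the order of the exponent. The constants are large and have not been optimized, and we make no claim about numerical performance at a particular horizon.

## 2 Related Literature

We group earlier work by whether it addresses identification under noncompliance, estimation at long horizons, or the approximation theory that we use.

For dynamic settings with noncompliance, Miquel (2002) and Sojitra and Syrgkanis (2024) identify local effects, while Han (2024) and Chen and Zhang (2023) partially identify the values of treatment regimes. Blackwell (2017) and Picchetti (2026) study factorial and panel experiments in which each treatment depends only on its own instrument. Our restriction is weaker, since earlier encouragements may affect compliance through earlier treatments and states. These papers do not characterize the sample size needed as the horizon grows.

For off-policy evaluation, Jiang and Li (2016) derive a Cramér–Rao bound for history dependent processes that involves the full product of propensities. Markov structure (Kallus and Uehara, 2020) and mixing (Hu and Wager, 2023) avoid this product. Cortez-Rodriguez et al. (2023) give unbiased signed weights for outcomes that are low degree polynomials in the assignments. In our model a unit's outcome has degree at most $K$ in its encouragements, so that approach leads to an exponent of order $K$ for nonadaptive policies. We show that this order is optimal for very small errors, and that the optimal order at fixed accuracy is $\sqrt{kK}$.

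### 2.1 Related work on polynomial approximation

The square root in our rate comes from approximate inclusion–exclusion (Linial and Nisan, 1990; Kahn et al., 1996; Sherstov, 2009). The quantity $\sqrt{K(k+\log(1/\varepsilon))}$ is known as the order of the approximate degree of a threshold function (Paturi, 1992; Buhrman et al., 1999; de Wolf, 2008). Lin and Lin (2016) obtain a similar geometric mean for quantum evaluation of decision trees. The closest statistical application we know is by Chierichetti et al. (2024). They show that choice probabilities on menus of size $\Theta(\sqrt n)$ are necessary and sufficient to approximate a random utility model on $n$ items. This parallels our Staggered Adoption case.

We borrow several devices from this literature. Our polynomial combines exact zeros with a Chebyshev factor, as in Kahn et al. (1996), and is damped in the spirit of Sherstov (2020). The lower bound uses a variant of the dual polynomial of Špalek (2008), embedded in blocks as in the pattern matrix method (Sherstov, 2011). Our contribution is the matching sample size bounds for sequential trials. These require bounded weights under one design, control of all the treatment paths that an adaptive policy does not follow, and an information bound for designs that react to compliance. All the approximation results we need are proved in the appendix.

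## 3 Notation

We follow the notation of Sojitra and Syrgkanis (2024). In period $t\in[T]$, $Z_t\in\{0,1\}$ is the encouragement, $D_t\in\{0,1\}$ is the treatment, and $S_t$ is a Euclidean state. The initial state is $S_0$, the outcome is $Y=S_T\in[0,1]$, and the history is $H_t=(Z_{<t},D_{<t},S_{<t})$. We identify binary vectors with subsets of $[T]$, so $\emptyset$ is the zero vector and $|z|$ counts ones. $\mathbb E_n$ is the average over $n$ units and $\mathrm{TV}$ is total variation distance. The letters $c,C$ denote positive absolute constants that may change between uses.

## 4 Many Period Setting

**Assumption 1 (Counterfactuals and Exclusion).** Units have independent types $U$ with common law $P$. A type specifies $S_0$ and the counterfactual states $S_t(d_{\le t})$ for all $t$ and $d$, including $Y(d)=S_T(d)$. The observed states are $S_t=S_t(D_{\le t})$.

**Assumption 2 (One Sided Noncompliance, No Effect of Declined Encouragements).** The type also specifies indicators $R_t(d_{<t})\in\{0,1\}$, and
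$$D_t=Z_t\,R_t(D_{<t}).$$

The unit is receptive at $t$ if $R_t=1$. The joint law of receptivity, states and outcomes is arbitrary. In particular, receptivity may depend on past treatments, past states and future gains. Relative to Sojitra and Syrgkanis (2024), Assumption 2 removes the direct edges from encouragements to later treatments. Both of their simulation models satisfy it. It is most plausible when $D_t$ records the first point of contact, such as opening a message, with later actions recorded in the state. It rules out fatigue caused by ignored messages.

**Assumption 3 (Randomized Design).** The experimenter chooses functions $e_t$, defined on all histories, and randomizes independently across units so that $\Pr(Z_t=1\mid H_t,U)=e_t(H_t)$.

A treatment path $d$ is *feasible* for a unit if $d_t\le R_t(d_{<t})$ for all $t$. The receptive periods that it leaves unused are
$$A(d)=\{t\notin d: R_t(d_{<t})=1\}.$$
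Let $D(z)$ be the treatment path under the encouragement sequence $z$. Induction on $t$ gives
$$D(z)=d\iff d\text{ is feasible},\quad d\subseteq z,\quad z\cap A(d)=\emptyset.\tag{1}$$

**Definition 1 (Model).** For $1\le k\le K\le T$, let $\mathcal P(k,K)$ be the set of laws under which, almost surely, every feasible $d$ has $|d|\le k$ and $|d|+|A(d)|\le K$.

Taking $K=T$ leaves the number of receptive periods unrestricted. Staggered Adoption is $\mathcal P(1,T)$. There $D_t$ marks the adoption date, and $Y(\{t\})$ is the outcome from starting at $t$ and remaining treated.

### 4.1 Estimands

A *policy* $\pi$ sets $Z_t=\pi_t(H_t)$ using measurable binary functions $\pi_t$, and $D(\pi)$ is the resulting treatment path. A *calendar* is a policy that follows a fixed sequence $z$.

**Definition 2 (Policy Value and Dynamic LATE).** Let $V(\pi)=\mathbb E[Y(D(\pi))]$ and $p(\pi)=\Pr(D(\pi)\ne\emptyset)$. The Dynamic LATE of $\pi$ is
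$$\beta_\pi=\mathbb E[Y(D(\pi))-Y(\emptyset)\mid D(\pi)\ne\emptyset]=\frac{V(\pi)-V(\emptyset)}{p(\pi)}.$$

For calendars, $\beta_z$ is the Dynamic Mixture LATE of Sojitra and Syrgkanis (2024), and $\beta_{\{t\}}$ is their When-to-Treat LATE. The ratio formula is theirs. It holds because the contrast is zero when $D(\pi)=\emptyset$.

**Definition 3 (Minimax Sample Size).** Let $n^*(T,K,k,\varepsilon)$ be the smallest $n$ for which there are one design and estimators $(\hat\beta_\pi)_\pi$ such that
$$\Pr(|\hat\beta_\pi-\beta_\pi|\le\varepsilon)\ge 2/3$$
for every policy $\pi$ and every $P\in\mathcal P(k,K)$ with $p(\pi)\ge1/2$.

The condition on $p(\pi)$ separates the cost of the horizon from the cost of a weak instrument.

## 5 Minimax Sample Size for Dynamic LATEs

We can now state the main result. Define
$$\lambda=\min\{K,\ k+\log(1/\varepsilon)\},\qquad \Gamma=\sqrt{K\lambda}\,\log\frac{2T}{K}+\log\frac1\varepsilon .$$
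The *urn design* draws $q\sim\mathrm{Uniform}(0,1)$ for each unit, and then encourages that unit independently with probability $q$ in every period. Equivalently,
$$e_t(H_t)=\frac{1+|Z_{<t}|}{t+1},\qquad \Pr(Z=z\mid U)=\frac{1}{(T+1)\binom{T}{|z|}}.\tag{2}$$

**Theorem 1 (Minimax Sample Size).** *Under Assumptions 1–3, for all $1\le k\le K\le T$ and $0<\varepsilon\le1/10$,*
$$c\,e^{c\Gamma}\ \le\ n^*(T,K,k,\varepsilon)\ \le\ e^{C\Gamma}.$$
*The urn design attains the upper bound. The lower bound holds even if only calendars are evaluated and there are no states other than $Y$.*

The design does not depend on $k$, $K$ or $\varepsilon$, and the bounds do not depend on the dimension of the states. The same rate governs the choice of a policy.

**Corollary 1 (Policy Choice).** *Let $\varepsilon\le1/20$ and let $\Pi$ be a finite class of policies. Under the urn design, $e^{C\Gamma}\log(2|\Pi|)$ units suffice to select a policy whose value is within $\varepsilon$ of the best in $\Pi$, with probability at least $2/3$ for every $P\in\mathcal P(k,K)$. If $\Pi$ is the class of all calendars, then $e^{C\Gamma}$ units suffice and every design needs $c\,e^{c\Gamma}$.*

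## 6 Estimation and Inference with Signed Weights

Fix a policy $\pi$. Let $B(d)$ be the encouragements that $\pi$ would send along the treatment path $d$, defined recursively by
$$B_t(d)=\pi_t\big(B_{<t}(d),d_{<t},S_{<t}(d)\big).$$
The set $B(D)$ can be computed from a unit's record. A feasible path $d\subseteq B(d)$ equals $D(\pi)$ exactly when the unobserved count
$$J(d)=|A(d)\cap B(d)|$$
is zero. We replace the indicator of this event by a function $\Phi(|A(d)|,J(d))$, which we call a *filter*.

Given a filter and an integer $L$, define the weight
$$W_\pi=\mathbb I\{D\subseteq B(D),\,|D|\le L\}\;(T+1)\binom{T}{|Z|}\sum_{v:\,D\subseteq v\subseteq Z}(-1)^{|Z\setminus v|}\,\Phi\big(T-|v|,\ |B(D)\setminus v|\big).\tag{3}$$
Grouping the sets $v$ by $|v|$ and $|v\cap B(D)|$ leaves $O(T^2)$ terms. For $\Phi(r,j)=\mathbb I\{j=0\}$ and $D\subseteq B(D)$, the sum is $\mathbb I\{Z=B(D)\}$, which gives the usual inverse propensity weight. A smoother filter spreads the weight over units whose declined encouragements differ from those of $\pi$.

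For $1\le L\le K\le T$, put $M=\lceil\sqrt{192K/L}\,\rceil$ and $m=(2L+2)M$. Let $\mathsf T_M$ be the Chebyshev polynomial of degree $M$, and set
$$f(x)=\frac{1-\mathsf T_M(1-2x)}{2M^2x},\qquad \varphi(r)=\Pr\{\mathrm{Binomial}(2m,e^{-r/(8K)})\ge m\}.$$
Here $f$ is a polynomial with $f(0)=1$. Our filter is
$$\Phi(r,j)=\varphi(r)\;f\Big(\frac{j}{24K}\Big)^{2L+2}\prod_{i=1}^L\Big(1-\frac ji\Big).\tag{4}$$
The product removes paths with $1\le J\le L$. The power of $f$ suppresses larger values of $J$ up to $24K$, and $\varphi$ offsets the growth of $f$ beyond that point.

**Theorem 2 (Estimation and Inference).** *Suppose Assumptions 1–3 hold with the urn design. Let $1\le L\le K\le T$ and $\Lambda=(63T/K)^{63\sqrt{KL}}$. Parts (a) and (b) use the filter (4) and hold for every law $P$.*

*(a) For every policy, $|W_\pi|\le\Lambda$ and*
$$\big|\mathbb E[W_\pi Y\mid U]-\omega_\pi Y(D(\pi))\big|\le2^{-L},$$
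*where $\omega_\pi=\mathbb I\{|D(\pi)|\le L\}\,\varphi(|A(D(\pi))|)\in[0,1]$. Moreover, $\omega_\pi\ge1-2^{-L}$ on the event*
$$G_\pi=\{|D(\pi)|\le L,\ |A(D(\pi))|\le K\}.$$

*(b) For a finite class $\Pi$ and $\delta\in(0,1)$, let $\eta=2^{-L}+\Lambda\sqrt{2\log(4|\Pi|/\delta)/n}$. With probability at least $1-\delta$, for all $\pi\in\Pi$ the interval*
$$\Big[\ \mathbb E_n[W_\pi Y]-\eta,\ \ 1-\mathbb E_n[W_\pi(1-Y)]+\eta\ \Big]$$
*contains $V(\pi)$ and has length at most $\Pr(G_\pi^c)+5\eta$.*

*(c) If instead $L=K$ and $\Phi(r,j)=\prod_{i=1}^K(1-j/i)$, then $|W_\pi|\le\Lambda$, and $\mathbb E[W_\pi Y]=V(\pi)$ for every $P\in\mathcal P(k,K)$.*

*In each part, $Y$ may be replaced by any $[0,1]$-valued function of the treatments and states.*

Coverage in part (b) does not require $P\in\mathcal P(k,K)$. If $L$ or $K$ is too small, the interval widens and remains valid. The bound on its length involves only behavior under the policy being evaluated. Replacing $Y$ by $\mathbb I\{D\ne\emptyset\}$ gives an interval for $p(\pi)$, and hence one for $\beta_\pi$.

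## 7 Tightness of Theorem 1

### 7.1 A lower bound for every design

We construct two populations whose Dynamic LATEs have opposite signs and whose observed laws nearly coincide.

**Theorem 3 (Indistinguishable Populations).** *Let $T\ge4$, $1\le k\le K\le T$ and $\varepsilon\le1/10$. There are $\gamma>2\varepsilon$ and a random triple $(z^*,P_+,P_-)$ with the following properties. The laws $P_\pm\in\mathcal P(k,K)$ have no states other than $Y$ and have the same law of receptivity. They satisfy*
$$p(z^*)\ge\tfrac12,\qquad V_\pm(\emptyset)=\tfrac12,\qquad V_\pm(z^*)=\tfrac{1\pm\gamma}2,\qquad V_+(z)+V_-(z)=1\ \text{ for all }z.$$
*For every design, the corresponding laws $O_\pm$ of one unit's record satisfy*
$$\mathbb E\,\mathrm{TV}(O_+,O_-)\le(2T/K)^{-c\sqrt{K\lambda}},$$
*where the expectation is over the triple.*

The law of the triple does not depend on the design. This lets us also cover trials that learn as they run.

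**Proposition 1 (Designs Updated Between Units).** *The bounds on $n^*$ in Theorem 1 remain valid if the design for each unit may depend on the records of all earlier units.*

This lower bound uses policies that depend on $S_0$. We do not claim it for calendars alone, or for the selection problem of Corollary 1.

### 7.2 Regular estimators and strong overlap

**Proposition 2 (Standard Approaches Are Exponential).** *Consider Staggered Adoption, $\mathcal P(1,T)$.*

*(a) For every design there are a calendar $z$ and a smooth one parameter submodel, with $p(z)\ge1/2$, in which the Cramér–Rao bound for $\beta_z$ is at least $2^{T-5}/n$.*

*(b) Suppose each unit is either placed in a holdout arm that is never encouraged, or is encouraged with conditional probability at least $\alpha$ in every period. Then the guarantee of Definition 3 with $\varepsilon<1/2$ requires $n\ge(1-\alpha)^{-(T-1)}/3$.*

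Part (a) bounds the variance of every unbiased estimator and the asymptotic variance of every regular estimator. It is consistent with Theorem 1 because the submodel moves $\beta_z$ by only $O(2^{-T})$. The efficiency bound is driven by perturbations that are negligible at any fixed accuracy.

### 7.3 Declined encouragements with later effects

**Proposition 3 (Assumption 2 Cannot Be Dropped).** *Let $\varepsilon<1/2$. If $R_t$ may also depend on $Z_{<t}$, every design needs $n\ge2^{T-1}/3$, even when units are receptive at most once. If $R_t$ may depend on past encouragements only through $(Z_{t-2},Z_{t-1})$, then for odd $T\ge3$ every design needs $n\ge2^{(T-1)/2}/3$, even when units accept at most once.*

## A Proofs

The lower bounds use the following fact. If a test based on $n$ independent units is correct with probability at least $2/3$ under each of two laws, then
$$n\,\mathrm{TV}(O_+,O_-)\ge\mathrm{TV}(O_+^{\otimes n},O_-^{\otimes n})\ge1/3.\tag{5}$$
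An estimator with the guarantee of Definition 3 gives such a test whenever the two Dynamic LATEs differ by more than $2\varepsilon$.

### A.1 Proof of Theorem 1 and Corollary 1

*Upper bound.* Let $L_0=k+\lceil\log_2(120/\varepsilon)\rceil$ and $L=\min\{K,L_0\}\le C\lambda$. If $L_0\le K$, apply Theorem 2(b), noting that $\Pr(G_\pi)=1$ for every policy and that $5\cdot2^{-L}\le\varepsilon/24$. Otherwise apply Theorem 2(c) and Hoeffding's inequality. In either case, with $n\ge C\Lambda^2/\varepsilon^2$, each of $V(\pi)$, $V(\emptyset)$ and $p(\pi)$ is estimated within $\varepsilon/12$ with probability at least $8/9$.

When all three estimates are this accurate, $\hat p\ge1/4$. Since $|\beta_\pi|\le1$,
$$\left|\frac{\hat V(\pi)-\hat V(\emptyset)}{\hat p}-\beta_\pi\right|\le\frac{3\varepsilon/12}{1/4}=\varepsilon.$$
Finally, $\log(C\Lambda^2/\varepsilon^2)=O(\Gamma)$.

*Lower bound.* For $T\ge4$, fix a design and take a realization of the triple in Theorem 3 whose total variation distance is at most its mean. The two values of $\beta_{z^*}$ differ by $\gamma/p(z^*)>2\varepsilon$. By (5), $n\ge\frac13(2T/K)^{c\sqrt{K\lambda}}$.

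Next consider units who are receptive only in period 1, with $Y(\emptyset)=1/2$ and $Y(\{1\})\sim\mathrm{Bernoulli}(1/2\pm2\varepsilon)$. Here $\beta_{\{1\}}=\pm2\varepsilon$ and $\mathrm{TV}\le4\varepsilon$, so $n\ge1/(12\varepsilon)$. The geometric mean of the two bounds is at least $ce^{c\Gamma}$. For $T<4$ the second bound suffices.

*Corollary 1.* For the upper bound, estimate all values in $\Pi$ within $\varepsilon/2$ as above, using a union bound, and select the largest estimate. For calendars, $\log(2|\Pi|)\le2T$, and $\log(2T)=\log(2T/K)+\log K\le C\Gamma$.

For the lower bound, apply Theorem 3 with $2\varepsilon$, so that $\gamma>4\varepsilon$. An $\varepsilon$-optimal calendar under $P_+$ has $V_+>1/2+\varepsilon$. An $\varepsilon$-optimal calendar under $P_-$ has $V_-\ge1/2-\varepsilon$, and hence $V_+\le1/2+\varepsilon$. Thus selection gives a test. The two Bernoulli populations also have disjoint sets of $\varepsilon$-optimal calendars. Conclude by (5) as before. ∎

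### A.2 Proof of Theorem 2

Call $d$ *compatible* if it is feasible and $d\subseteq B(d)$. We use Lemmas 1–3 below.

Let $E\subseteq[T]$ and let $F$ be a function on the subsets of $E$. By Möbius inversion, there is a unique $\nu_F$ such that
$$F(A)=\sum_{w\subseteq E\setminus A}\nu_F(w)\ \text{ for all }A\subseteq E,\qquad\text{namely}\quad \nu_F(w)=\sum_{v\subseteq w}(-1)^{|w\setminus v|}F(E\setminus v).\tag{6}$$
For a path $d$, take $E=[T]\setminus d$ and $F_d(A)=\Phi(|A|,|A\cap B(d)|)$. The sum in (3) is then $\nu_{F_D}(Z\setminus D)$. By (1), (2) and (6),
$$\begin{aligned}\mathbb E[W_\pi Y\mid U]&=\sum_{d\text{ compatible},\,|d|\le L}Y(d)\sum_{w\subseteq[T]\setminus(d\cup A(d))}\nu_{F_d}(w)\\&=\sum_{d\text{ compatible},\,|d|\le L}Y(d)\,\Phi(|A(d)|,J(d)).\end{aligned}\tag{7}$$
This calculation applies equally to any function of the treatments and states in place of $Y$.

*Part (a).* By Lemma 1, the only compatible path with $J=0$ is $D(\pi)$. It contributes $\omega_\pi Y(D(\pi))$ to (7). Since $|A(d)|\ge J(d)$, Lemmas 1 and 2 bound the total absolute contribution of the other paths by
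$$\sum_{j\ge1}\binom{L+j+1}{L}\sup_{r\ge j}|\Phi(r,j)|\le2^{-L}.$$
Lemma 2 also gives the bound on $\omega_\pi$, and Lemma 3 gives $|W_\pi|\le\Lambda$.

*Part (b).* Write $Y_\pi=Y(D(\pi))$. Apply part (a) and Hoeffding's inequality to the $2|\Pi|$ averages. With probability at least $1-\delta$, for all $\pi\in\Pi$,
$$|\mathbb E_n[W_\pi Y]-\mathbb E[\omega_\pi Y_\pi]|\le\eta,\qquad|\mathbb E_n[W_\pi(1-Y)]-\mathbb E[\omega_\pi(1-Y_\pi)]|\le\eta.$$
Coverage follows from $\mathbb E[\omega_\pi Y_\pi]\le V(\pi)\le1-\mathbb E[\omega_\pi(1-Y_\pi)]$. The length is at most $1-\mathbb E[\omega_\pi]+4\eta\le\Pr(G_\pi^c)+5\eta$.

*Part (c).* Under $\mathcal P(k,K)$, every compatible path has $|d|\le K$ and $J(d)\le K$. The filter therefore equals $\mathbb I\{J(d)=0\}$, and (7) equals $Y(D(\pi))$. Lemma 3 bounds the weight. ∎

**Lemma 1 (Counting Paths).** *For each type, $D(\pi)$ is the only compatible path with $J=0$. At most $\binom{L+j+1}{L}$ compatible paths have $|d|\le L$ and $J(d)=j$.*

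*Proof.* Call $t$ a decision time of $d$ if $t\in B(d)$ and $R_t(d_{<t})=1$. For a fixed type, this property depends only on $d_{<t}$. A compatible path is zero outside its decision times. Its values at those times form a word with $|d|$ ones and $J(d)$ zeros.

Two distinct compatible paths first differ at a common decision time, which has the same position in both words. So their words differ, and one of the two paths has $J\ge1$. The path $D(\pi)$ is compatible and has $J=0$, because $B(D(\pi))$ is the sequence that $\pi$ actually sends. This proves the first claim. The second follows from $\sum_{a=0}^L\binom{a+j}{a}=\binom{L+j+1}{L}$. ∎

**Lemma 2 (Accuracy of the Filter).** *For the filter (4), $\varphi(r)\ge1-2^{-L}$ when $r\le K$, and*
$$\sum_{j\ge1}\binom{L+j+1}{L}\sup_{r\ge j}|\Phi(r,j)|\le2^{-L}.$$

*Proof.* Put $u=e^{-r/(8K)}$. A union bound over sets of $m$ trials gives
$$\varphi(r)\le(4u)^m,\qquad 1-\varphi(r)\le(4(1-u))^m.$$
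For $r\le K$ we have $1-u\le1/8$, which proves the first claim.

For the second, $\Phi(r,j)=0$ when $1\le j\le L$. Let $r\ge j>L$ and $x=j/(24K)$, so that $1/(M^2x)\le L/(8j)$.

If $x\le1$, then $|\mathsf T_M(1-2x)|\le1$ and $|f(x)|\le L/(8j)$. If $x>1$, the bound $|\mathsf T_M(y)|\le(2|y|)^M$ for $|y|\ge1$ gives $|f(x)|\le(4x)^ML/(8j)$. In that case $u\le e^{-3x}$, so
$$\varphi(r)(4x)^m\le(16xe^{-3x})^m\le1.$$
In both cases,
$$|\Phi(r,j)|\le\binom{j-1}{L}\Big(\frac L{8j}\Big)^{2L+2}.$$
Now $\binom{j-1}{L}\le(ej/L)^L$ and $\binom{L+j+1}{L}\le(2ej/L)^L$. The sum is therefore at most
$$\Big(\frac{2e^2}{64}\Big)^L\sum_{j>L}\frac{L^2}{64j^2}\le\frac{4^{-L}L}{64}\le2^{-L}.\qquad∎$$

**Lemma 3 (Size of the Weights).** *For both filters in Theorem 2, $|W_\pi|\le\Lambda$.*

*Proof.* In the setting of (6), define the norm
$$\|F\|=\sum_{w\subseteq E}\bar\nu_F(w),\qquad\bar\nu_F(w)=\max_{|w'|=|w|}|\nu_F(w')|.$$
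Uniqueness in (6) gives $\nu_{FG}(w)=\sum_{w'\cup w''=w}\nu_F(w')\nu_G(w'')$. Its absolute value is at most $\sum_{w'\cup w''=w}\bar\nu_F(w')\bar\nu_G(w'')$. This bound depends only on $|w|$, and its sum over $w$ is $\|F\|\|G\|$. Hence $\|FG\|\le\|F\|\|G\|$.

We need the norms of three functions of $A$.

- The constant $1$ has norm $1$.
- For $u\in(0,1)$, the function $u^{|A|}$ has norm $1$. Its transform $\nu$ is the law of a set that contains each element independently with probability $1-u$.
- For $B\subseteq[T]$, the function $|A\cap B|$ has norm at most $2T$. Its transform has mass $|B\cap E|$ at $\emptyset$ and mass $-1$ at each singleton in $B\cap E$.

Expanding the binomial probability gives $\|\varphi(|A|)\|\le\sum_i\binom{2m}{i}2^{2m-i}=9^m$. Also,
$$\Big\|\prod_{i=1}^L\Big(1-\frac{|A\cap B|}{i}\Big)\Big\|\le\prod_{i=1}^L\Big(1+\frac{2T}i\Big)=\binom{2T+L}{L}=:Q.$$

Let $\rho=T/K\ge1$. Write $\mathsf T_i(1-2x)=\sum_la_{il}x^l$ and $b_i=\sum_l|a_{il}|\rho^l$. We have $b_0=1$ and $b_1\le3\rho$, and the Chebyshev recurrence gives $b_{i+1}\le6\rho b_i+b_{i-1}$. So $b_M\le(7\rho)^M$. The corresponding weighted coefficient sum of $f$ is $(b_M-1)/(2M^2\rho)\le b_M$. Since $|A\cap B|/(24K)$ has norm at most $\rho$, it follows that $\|f(|A\cap B|/(24K))\|\le(7\rho)^M$.

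Thus $\|F_d\|\le Q(63\rho)^m$ for the filter (4), and $\|F_d\|\le Q$ for the filter in part (c).

Suppose $|D|=a\le L$ and $|Z\setminus D|=i$. Then $|\nu_{F_D}(Z\setminus D)|\le\|F_D\|/\binom{T-a}{i}$ and $\binom T{a+i}\le\binom Ta\binom{T-a}{i}$. Since $T+1\le Q$ and $\binom Ta\le Q$,
$$|W_\pi|\le(T+1)\binom Ta\|F_D\|\le Q^3(63\rho)^m.$$
Using $L\le K$ and $L\log(K/L)\le\sqrt{KL}$, we obtain
$$Q\le(3eT/L)^L\le(3e^2\rho)^{\sqrt{KL}}\le(63\rho)^{\sqrt{KL}}.$$
Finally, $m\le4L\cdot15\sqrt{K/L}=60\sqrt{KL}$. ∎

### A.3 Proof of Theorem 3

Say that $\psi:\{0,1\}^\kappa\to\mathbb R$ is *$m$-balanced* if $\sum_x|\psi(x)|=1$ and $\sum_x\psi(x)g(x)=0$ for every polynomial $g$ of degree less than $m$. In this subsection, $m$ is unrelated to the filter.

Let $K_0=\min\{K,\lfloor T/4\rfloor\}\ge K/8$ and $h=\lfloor T/(2K_0)\rfloor$. Then
$$h\ge\max\{2,\ T/(4K)\}\ge(2T/K)^{1/4}.$$
By Lemma 4 below, it suffices to find $\kappa\le K_0$, $0\le\ell\le k-1$ and an $m$-balanced $\psi$ with
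$$m\ge\max\{14\ell,\ c\sqrt{K\lambda}\},\qquad\gamma:=\sum_{|x|\le\ell}|\psi(x)|>2\varepsilon.$$

If $K_0<2^{19}$, then $\sqrt{K\lambda}$ is bounded. Take $\kappa=m=1$, $\ell=0$ and $\psi=(1/2,-1/2)$.

Otherwise let $N_0=\lfloor K_0/2^{19}\rfloor$. For $1\le N\le N_0$, set $r=\lfloor\sqrt{K_0/(16N)}\rfloor\ge140$. Let $\psi$ be the product of $N$ copies of the function in Lemma 5, on disjoint groups of coordinates. Then $\kappa=16Nr^2\le K_0$. A monomial of degree less than $Nr$ has degree less than $r$ in some group. So $\psi$ is $m$-balanced with
$$m=Nr\ge\sqrt{K_0N}/8.$$

There are two admissible choices of $(N,\ell)$.

1. Take $\ell=0$ and the largest $N\le N_0$ with $4^{-N}>2\varepsilon$. Then $\gamma\ge4^{-N}>2\varepsilon$. We have $N\ge1$ because $\varepsilon\le1/10$, and maximality gives $N\ge\min\{N_0,\log_2(1/\varepsilon)/5\}$.
2. If $k\ge11$, take $N=\min\{N_0,\lfloor(k-1)/10\rfloor\}$ and $\ell=10N$. The mean of $|x|$ under $|\psi|$ is at most $5N$, so $\gamma\ge1/2$ by Markov's inequality. Also $m\ge140N=14\ell$.

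Use the available choice with the larger $N$. It has $N\ge c\lambda$, and so $m\ge c\sqrt{K\lambda}$. ∎

**Lemma 4 (From Balanced Functions to Populations).** *Let $h\ge2$, $2h\kappa\le T$, $\kappa\le K$ and $0\le\ell\le k-1$. Let $\psi$ be $m$-balanced with $m\ge\max\{1,14\ell\}$, and let $\gamma=\sum_{|x|\le\ell}|\psi(x)|$. Then there is a random triple with the properties in Theorem 3, for this $\gamma$ and with the bound $\mathbb E\,\mathrm{TV}(O_+,O_-)\le h^{-m/4}$.*

*Proof.* **Construction.** Split the first $2h\kappa$ periods into blocks $I_1,\dots,I_\kappa$, each consisting of $h$ pairs. Give the two periods of each pair opposite signs $\xi_t\in\{\pm1\}$, uniformly and independently across pairs. Set $z^*=\{t:\xi_t=1\}$.

Given $\xi$, generate a unit as follows. Draw $x\sim|\psi|$ and put $\chi_b=2x_b-1$. Independently in each block, draw $\tau_b$ uniformly from $\{t\in I_b:\xi_t=\chi_b\}$. Let
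$$R_t(d_{<t})=\mathbb I\big\{t\in\{\tau_1,\dots,\tau_\kappa\},\ |d_{<t}|\le\ell\big\}.$$
The unit accepts at most $\ell+1\le k$ times and is receptive at most $\kappa\le K$ times. Let $\bar d\in\{0,1\}^\kappa$ mark the blocks that $d$ meets. Under $P_\pm$, set
$$Y(d)=\frac{1\pm y(x,d)}2,\qquad y(x,d)=\operatorname{sgn}\psi(x)\,\operatorname{sgn}\psi(\bar d)\,\mathbb I\{|d|\le\ell\}.$$

**Values.** Clearly $V_+(z)+V_-(z)=1$. Under $z^*$, a unit with $|x|\le\ell$ has $\bar D=x$ and $y=1$. Any other unit has $|D|=\ell+1$ and $y=0$. So $V_\pm(z^*)=(1\pm\gamma)/2$. Since $\sum_x\psi(x)=0$, we have $V_\pm(\emptyset)=1/2$ and $p(z^*)=1-|\psi(0)|\ge1/2$.

**Observed laws.** Let $e(z,d)$ be the product over $t$ of the design's probability of $z_t$ after the history $(z_{<t},d_{<t})$. Then
$$\Pr(Z=z,D=d\mid U)=e(z,d)\,\mathbb I\{D(z)=d\}.$$
The two laws agree on $\{Y=1/2\}$ and exchange the outcomes $0$ and $1$. Therefore
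$$\mathrm{TV}(O_+,O_-)=\sum_{z,d}e(z,d)\,|\Delta(z,d)|,\qquad\Delta(z,d)=\mathbb E\big[y(x,d)\,\mathbb I\{D(z)=d\}\mid\xi\big].\tag{8}$$

The term $\Delta(z,d)$ vanishes unless $d\subseteq z$ consists of $a\le\ell$ periods in distinct blocks. Fix such a pair $(z,d)$. Let $\mathcal F$ be the set of blocks that $d$ misses, let $b(t)$ be the block containing $t$, and put
$$q_b=\frac{|z\cap I_b|}{2h},\qquad\delta_b=\frac1{2h}\sum_{t\in z\cap I_b}\xi_t.$$
Since $a\le\ell$, the cap on acceptances does not bind along $d$. Also $\Pr(\tau_b=t\mid x,\xi)=(1+\chi_b\xi_t)/(2h)$ for $t\in I_b$. Hence
$$\Pr(D(z)=d\mid x,\xi)=\prod_{t\in d}\frac{1+\chi_{b(t)}\xi_t}{2h}\prod_{b\in\mathcal F}(1-q_b-\chi_b\delta_b).$$
Expanding the second product gives
$$\Delta(z,d)=\operatorname{sgn}\psi(\bar d)\;h^{-a}\sum_{\mathcal E\subseteq\mathcal F}c_{\mathcal E}\prod_{b\in\mathcal E}\delta_b\prod_{b\in\mathcal F\setminus\mathcal E}(1-q_b),$$
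where
$$c_{\mathcal E}=\sum_x\psi(x)\prod_{t\in d}\frac{1+\chi_{b(t)}\xi_t}2\prod_{b\in\mathcal E}(-\chi_b).$$
We have $|c_{\mathcal E}|\le1$. Balance gives $c_{\mathcal E}=0$ when $|\mathcal E|<m-a$.

**Averaging over the signs.** Condition on the signs in the blocks that $d$ meets, which fixes every $c_{\mathcal E}$. The variables $(\delta_b)_{b\in\mathcal F}$ remain independent with mean zero, so the products $\prod_{b\in\mathcal E}\delta_b$ are orthogonal. Only pairs with exactly one encouraged period contribute to $\delta_b$, so $\mathbb E[\delta_b^2]\le q_b/(2h)$. Consequently,
$$\begin{aligned}\mathbb E[\Delta(z,d)^2]&\le h^{-2a}\sum_{|\mathcal E|\ge m-a}\ \prod_{b\in\mathcal E}\frac{q_b}{2h}\prod_{b\in\mathcal F\setminus\mathcal E}(1-q_b)^2\\&\le h^{-2a-(m-a)}\prod_{b\in\mathcal F}\Big(\frac{q_b}2+(1-q_b)^2\Big)\\&\le h^{-2a-(m-a)}\prod_{b\in\mathcal F}\Big(1-\frac{q_b}4\Big)^2.\end{aligned}$$
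The last step uses $q/2+(1-q)^2\le1-q/2\le(1-q/4)^2$ for $q\in[0,1]$.

**Summing over histories.** Consider a reference population with no cap on acceptances. Independently in each block, it has one uniformly located receptive period with probability $1/4$, and none otherwise. For the pairs $(z,d)$ above, its probability of $D(z)=d$ is
$$P_0(d\mid z)=(8h)^{-a}\prod_{b\in\mathcal F}(1-q_b/4).$$
Using $8\le h^3$ and $m\ge14a$,
$$\mathbb E|\Delta(z,d)|\le8^ah^{-(m-a)/2}P_0(d\mid z)\le h^{-m/4}P_0(d\mid z).$$
The numbers $e(z,d)P_0(d\mid z)$ are the probabilities of distinct records when the design is run on the reference population. They sum to at most one, so (8) gives the claim. ∎

**Lemma 5 (A Balanced Function Concentrated Near Zero).** *For each integer $r\ge1$ there is an $r$-balanced $\psi$ on $\{0,1\}^{16r^2}$ with $|\psi(0)|\ge1/4$ and $\sum_x|x|\,|\psi(x)|\le5$.*

*Proof.* Let $X=\{1,8\}\cup\{16i^2:0\le i\le r\}$. Put $w_j=\prod_{j'\in X\setminus\{j\}}(j-j')^{-1}$ for $j\in X$, and $w_j=0$ otherwise. The sum $\sum_jw_jg(j)$ is the coefficient of degree $r+2$ in the Lagrange interpolant of $g$ on $X$. So it vanishes when $\deg g\le r+1$.

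Define
$$\psi(x)=\frac{w_{|x|}}{\binom{16r^2}{|x|}\sum_j|w_j|}.$$
The average of a multilinear monomial of degree $i$ over $\{|x|=j\}$ is $\binom ji/\binom{16r^2}{i}$, which is a polynomial of degree $i$ in $j$. Hence $\psi$ is $r$-balanced.

Write $\rho_j=|w_j/w_0|$. We have $|w_0|^{-1}=8\cdot16^r(r!)^2$ and, for $1\le i\le r$,
$$\prod_{0\le l\le r,\ l\ne i}|i^2-l^2|=\frac{(r-i)!\,(r+i)!}2\ge\frac{(r!)^2}2.$$
Therefore
$$\rho_{16i^2}\le\frac{16}{(16i^2-1)(16i^2-8)}\le\frac2{15i^4}.$$
For the remaining two points,
$$\rho_1=\frac87\prod_{l=1}^r\Big(1-\frac1{16l^2}\Big)^{-1}\le\frac{8/7}{1-\pi^2/96}<1.3,\qquad\rho_8=\frac17\prod_{l=1}^r\Big(1-\frac1{2l^2}\Big)^{-1}\le\frac47,$$
where the last bound uses $\prod_{l\ge2}(1-l^{-2})=1/2$.

It follows that $\sum_j\rho_j<4$ and $\sum_jj\rho_j<10$. Also $\sum_j\rho_j\ge2$, because $\sum_jw_j=0$. Both claims follow. ∎

### A.4 Proof of Proposition 1

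Only the lower bound needs proof. Let $\varrho$ be the total variation bound in Theorem 3. Let $S_0$ be uniform on $[N]$, and attach an independent copy of $(z^*,P_+,P_-)$ to each of its values. Given $S_0$, draw the rest of the type from the attached $P_\pm$, and let $\pi$ follow the attached calendar. Then $p(\pi)\ge1/2$, and the two values of $\beta_\pi$ differ by more than $2\varepsilon$.

Fix the copies and couple the two trials maximally, one unit at a time. Their total variation distance is at most the sum over $i$ of the expected distance between the two laws of unit $i$'s record, given its $S_0$ and the earlier records. The expectation is taken under the plus law.

Now average over the copies. If unit $i$ has a value of $S_0$ not seen before, its copy is independent of the earlier records, and hence of its design. Its expected distance is then at most $\varrho$. A repeated value has probability at most $n/N$. So for some realization of the copies, the distance between the trials is at most $n\varrho+n^2/N$. This must be at least $1/3$ for every $N$, which gives $n\ge1/(3\varrho)$.

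The same coupling gives $n\ge1/(12\varepsilon)$ for the Bernoulli populations of Section A.1. Combine the two bounds as in that section. ∎

### A.5 Proof of Proposition 2

*(a)* Since $\sum_ze(z,\emptyset)=1$, some $z\ne\emptyset$ has $e(z,\emptyset)\le2^{1-T}$. Let a unit be receptive on a random set $A$ until its first acceptance. The law $\mu$ of $A$ puts mass $1/4$ on $\emptyset$ and $1/2$ on $[T]$, and spreads the remaining $1/4$ uniformly over all subsets. Thus $1/2\le p(z)\le3/4$.

Set $Y(d)=1/2$ for $d\ne\emptyset$. For $|\theta|\le2^{-T-3}$, let
$$Y(\emptyset)\mid A\sim\mathrm{Bernoulli}\Big(\frac12+\theta\,\frac{g(A)}{\mu(A)}\Big),\qquad g(A)=(-1)^{|A\cap z|}\,\mathbb I\{A\cup z=[T]\}.$$
For every calendar $z'$,
$$\sum_{A:\,A\cap z'=\emptyset}g(A)=\mathbb I\{z'\subseteq z\}\sum_{A'\subseteq z\setminus z'}(-1)^{|A'|}=\mathbb I\{z'=z\}.$$
So $V(\emptyset)$ is constant in $\theta$, and $\partial_\theta\beta_z=1/p(z)\ge1$.

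Only the two cells with $Z=z$ and $D=\emptyset$ depend on $\theta$. Their probabilities are $e(z,\emptyset)\{(1-p(z))/2\pm\theta\}$. The Fisher information at $\theta=0$ is therefore $4e(z,\emptyset)/(1-p(z))\le2^{5-T}$.

*(b)* Let every unit be receptive until its first acceptance. Set $Y(\{T\})=1$ in one population and $Y(\{T\})=0$ in the other, with all other outcomes equal to $1/2$. Then $\beta_{\{T\}}=\pm1/2$. The records differ only when $Z=\{T\}$, which has probability at most $(1-\alpha)^{T-1}$. Apply (5). ∎

### A.6 Proof of Proposition 3

Use the outcomes from the proof of Proposition 2(b). In each case below, $z^*_T=1$, and $D(z)=\{T\}$ holds if and only if $z=z^*$. Hence $\beta_{z^*}=\pm1/2$, and the total variation distance is at most the probability that the design sends $z^*_{<T}$ to a unit who declines everything. Among $N$ candidates for $z^*_{<T}$, one has probability at most $1/N$. Then (5) gives $n\ge N/3$.

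For the first claim, let the unit be receptive only at $T$, and only if $Z_{<T}=z^*_{<T}$. There are $2^{T-1}$ candidates.

For the second, let $z^*$ contain all odd periods, which leaves $2^{(T-1)/2}$ candidates. The unit is not receptive in period 1, in even periods, or after an acceptance. At odd $t$ with $3\le t<T$, it is receptive when $(Z_{t-2},Z_{t-1})\ne(z^*_{t-2},z^*_{t-1})$. At $t=T$, it is receptive when these pairs are equal. Thus $D(z^*)=\{T\}$.

Conversely, suppose $D(z)=\{T\}$. Then $z$ agrees with $z^*$ in periods $T-2$, $T-1$ and $T$. In particular, an encouragement was sent at $T-2$ and declined. If $T-2\ge3$, this forces agreement in the preceding two periods. Continuing backward gives $z=z^*$. ∎
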